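# Forward-backward dynamical systems with arbitrary step size: a sharp angle condition for strongly monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which pairs of monotone operators with strongly monotone sum the forward-backward dynamical system converges exponentially for *every* step size. When each operator is a convex subdifferential plus a sectorial linear operator, the sharp condition is that the two angles add up to at most $\pi/2$, and we obtain an exponent that does not depend on any Lipschitz constant. When the operators are $m$- and $n$-cyclically monotone and one of them is linear, the sharp condition is $1/m+1/n\le 1/2$. For two nonlinear operators no finite order suffices: for every $n$ we construct two $n$-cyclically monotone and strongly monotone operators whose system has a periodic trajectory. The second order system can have periodic trajectories even for strongly convex minimization problems, however large the damping.

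## 1 Introduction and preliminaries

This paper concerns the role of the step size in the continuous forward-backward approach to the problem

$$\text{find } x^*\in\mathcal H \text{ with } 0\in Ax^*+Bx^*. \tag{1}$$

Throughout, $\mathcal H$ is a real Hilbert space and we assume:

**(H)** $A:\mathcal H\rightrightarrows\mathcal H$ is maximally monotone, $B:\mathcal H\to\mathcal H$ is monotone and $\frac1\beta$-Lipschitz continuous, and $A+B$ is $\rho$-strongly monotone, where $\beta,\rho>0$.

Then (1) has exactly one solution. With $J_{\eta A}=(\mathrm{Id}+\eta A)^{-1}$, the associated first order system is

$$\dot x(t)=\lambda(t)\big[J_{\eta A}\big(x(t)-\eta Bx(t)\big)-x(t)\big],\qquad x(0)=x_0. \tag{2}$$

Here $\eta>0$ is the step size and $\lambda\ge0$ is locally integrable. We write $\Lambda(t)=\int_0^t\lambda(s)\,ds$.

Boţ and Csetnek [9, Section 2] proved that the trajectories of (2) converge exponentially to $x^*$ under a restriction on the step size. For constant $\lambda>0$ it reads

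$$\frac1\eta>\frac1\beta+\frac1{4\rho\beta^2}-\rho. \tag{3}$$

A related result for strongly pseudomonotone variational inequalities is given in [14].

The restriction can sometimes be dropped in the presence of a potential. For convex minimization this was shown by Bolte [7] and by Abbas and Attouch [1]. The latter authors ask in [1, Remark 4.3] whether the same holds for a subdifferential and a cocoercive operator. For smooth strongly monotone variational inequalities, the right-hand side of (2) is a descent direction of Fukushima's gap function on the feasible set, whatever the step size [12]. In all these cases at least one operator is a subdifferential. This suggests the following question.

*If neither $A$ nor $B$ is a subdifferential, how far from subdifferentials may they jointly be before a restriction on $\eta$ becomes necessary?*

We use two classical measures of this deviation: the angle of the numerical range and the order of cyclic monotonicity. The answer has three parts.

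1. Let $A=\partial f+S$ and $B=\nabla g+R$, with $f,g$ convex and $S,R$ linear and sectorial with angles $\theta_1,\theta_2$. Every step size works for all such pairs if and only if $\theta_1+\theta_2\le\pi/2$ (Theorems 4 and 8).
2. Let $A$ be $m$-cyclically monotone and $B$ be $n$-cyclically monotone, with $m,n\ge3$, and let one of them be linear. Every step size works for all such pairs if and only if $1/m+1/n\le1/2$ (Theorems 7 and 8).
3. Without the linearity assumption, no finite orders $m,n$ are sufficient (Theorem 13).

We also consider the second order system of [9] in its simplest form, the gradient-projection system of Antipin [3] and Attouch and Alvarez [5]:

$$\ddot x(t)+\gamma\dot x(t)+\lambda\big[x(t)-P_Q\big(x(t)-\eta\nabla g(x(t))\big)\big]=0. \tag{4}$$

By [8], any given step size is admissible when $\gamma^2/\lambda$ is large enough. We show that no fixed choice of $\gamma,\lambda$ serves all step sizes (Theorem 15).

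For linear operators, a condition on the sum of two angles is what small phase theorems lead one to expect. Their nonlinear version [11] bounds the phase of a static nonlinearity in terms of its condition number, so that even an ill-conditioned gradient is assigned a phase close to $\pi/2$. In Theorem 4 the two convex functions contribute nothing to the angles.

Our proofs use several established ideas. Testing an equation with a noncausal convolution is the multiplier method of Zames and Falb [18]. Convexity inequalities for fractional derivatives are standard in the study of time-fractional equations; see, for example, [2]. We also use the harmonic extension formula for the half-Laplacian (see [10]) and a continuation argument in the spirit of [15]. The realization of a symmetric cycle through its convex hull follows an idea used in [13] for the heavy ball method.

We now fix the terminology. For a closed convex set $Q$, we denote by $N_Q$ its normal cone operator and by $P_Q$ the projection onto it. For $\theta\in[0,\pi/2)$ let

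$$\Sigma_\theta=\{re^{i\varphi}:r\ge0,\ |\varphi|\le\theta\}.$$

Linear operators are always bounded and everywhere defined. We extend them to the complexification of $\mathcal H$, whose inner product is linear in the first argument. A linear operator $S$ is *$\theta$-sectorial* if $\langle Sz,z\rangle\in\Sigma_\theta$ for all complex vectors $z$.

An operator $A$ is *$n$-cyclically monotone* if

$$\sum_{j=1}^n\langle u_j,v_j-v_{j+1}\rangle\ge0\quad\text{whenever } u_j\in Av_j \text{ and } v_{n+1}=v_1.$$

This property is preserved by sums and implies the same property for smaller $n$. A maximally monotone operator has it for all $n$ exactly when it is a convex subdifferential [16]. By a theorem of Asplund [4] (see also [6]), a linear operator is $n$-cyclically monotone, $n\ge3$, exactly when it is $\pi/n$-sectorial. In examples we regard $\mathbb C^d$ as a real Euclidean space. Multiplication by $a\in\Sigma_\theta$ is then $\theta$-sectorial.

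**Definition 1.** A pair $(A,B)$ satisfying (H) is *unconditionally stable* if for every $\eta>0$ there are $M,C>0$ such that all trajectories of (2) satisfy

$$\|x(t)-x^*\|^2\le M\|x_0-x^*\|^2\exp(-C\Lambda(t))\qquad\forall t\ge0. \tag{5}$$

**Remark 2.** The following reductions are used throughout Section 2.

(a) By a change of time we may take $\lambda\equiv1$. Replacing $A,B$ by $A(x^*+\cdot)+Bx^*$ and $B(x^*+\cdot)-Bx^*$, we may assume that $x^*=0$, $0\in A0$ and $B0=0$. All the structural assumptions above survive this replacement.

(b) The letter $K$ denotes positive constants that are independent of the trajectory and of time. Put $y=x+\dot x=J_{\eta A}(x-\eta Bx)$. Then $\|y\|\le(1+\eta/\beta)\|x\|$. Since $\eta^{-1}(x-y)-Bx+By\in(A+B)y$, we also have $\eta\rho\|y\|\le(1+\eta/\beta)\|\dot x\|$. Hence

$$K^{-1}\|x(t)\|\le\|\dot x(t)\|\le K\|x(t)\|. \tag{6}$$

(c) For $T>0$, the *$T$-truncation* of a trajectory is the function on $\mathbb R$ equal to $e^tx_0$ for $t<0$, to $x(t)$ on $[0,T]$, and to $e^{T-t}x(T)$ for $t>T$. It belongs to $H^1(\mathbb R;\mathcal H)$ and satisfies (6) almost everywhere. The constants $K$ never depend on $T$.

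## 2 Convergence rates for first order dynamical systems with arbitrary step size

The rate in our first theorem comes from the following scalar inequality.

**Lemma 3.** *Let $\alpha\in(0,1)$ and $0<C<\min\{1,2(1-\alpha)\}$. If $\operatorname{Re}\zeta=1-C/2$, $a\in\Sigma_{(1-\alpha)\pi/2}$ and $b\in\Sigma_{\alpha\pi/2}$, then*

$$\operatorname{Re}\big[\zeta^\alpha\bar\zeta\,(\zeta-1+\zeta a+b)\big]\ge-\frac C2+\frac{1-C}2\operatorname{Re}(a+b).$$

**Proof.** Write $m=1-C/2$ and $\zeta=\tau e^{i\varphi}$, so that $\tau\ge m$. By conjugation we may assume $\varphi\in[0,\pi/2)$. Put $\psi=\pi/2-\varphi$, and note that $\psi\ge\sin\psi=m/\tau$. For $\nu\in(0,1)$ and $z\in\Sigma_{(1-\nu)\pi/2}$, the concavity of the sine gives

$$\operatorname{Re}(e^{\pm i\nu\varphi}z)\ge\Big(\cos\nu\varphi-\cot\frac{\nu\pi}2\,\sin\nu\varphi\Big)\operatorname{Re}z=\frac{\sin\nu\psi}{\sin(\nu\pi/2)}\operatorname{Re}z\ge\frac{2m}{\pi\tau}\operatorname{Re}z.$$

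The coefficients of $a$ and $b$ are $\tau^{2+\alpha}e^{i\alpha\varphi}$ and $\tau^{1+\alpha}e^{-i(1-\alpha)\varphi}$. Taking $\nu=\alpha$ and $\nu=1-\alpha$, we see that these two terms contribute at least $\frac2\pi m^3\operatorname{Re}(a+b)$. The tangent to $m^3$ at $3/4$ shows that

$$m^3\ge\tfrac{27}{32}(2m-1)\ge\tfrac\pi4(1-C).$$

For the remaining term we use $\zeta-1=-C/2+i\tau\sin\varphi$ and $\sin((1-\alpha)\varphi)\ge(1-\alpha)\sin\varphi$ to get

$$\operatorname{Re}\big[\zeta^\alpha\bar\zeta(\zeta-1)\big]\ge(1-\alpha)\tau^\alpha(\tau^2-m^2)-\tfrac C2\tau^{1+\alpha}.$$

If $\tau\le1$, this is at least $-C/2$. If $\tau\ge1$, it is at least $\frac C2(\tau^2-1)-\frac C2\tau^2=-C/2$. ∎

**Theorem 4.** *Let $A=\partial f+S$ and $B=\nabla g+R$ satisfy (H), where $f$ is proper, convex and lower semicontinuous, $g$ is convex with Lipschitz continuous gradient, and $S,R$ are linear. Suppose that, for some $\alpha\in(0,1)$,*

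$$S\text{ is }(1-\alpha)\tfrac\pi2\text{-sectorial}\qquad\text{and}\qquad R\text{ is }\alpha\tfrac\pi2\text{-sectorial}.$$

*Then for every $\eta>0$ and every*

$$0<C<\min\Big\{\frac{\eta\rho}{1+\eta\rho},\ 2(1-\alpha)\Big\}$$

*there is $M>0$ such that all trajectories of (2) satisfy (5).*

**Proof.** We apply Remark 2(a) and absorb $\eta$ into $A$ and $B$. Thus the step size is $1$, the modulus of strong monotonicity is $r=\eta\rho$, and we may assume $f,g\ge0$ and $f(0)=g(0)=0$.

The convex function $f+g+\frac12\langle(S+R)\cdot,\cdot\rangle$ has an $r$-strongly monotone subdifferential, so it is $r$-strongly convex [17, Proposition 6]. Consequently,

$$f+G\ge0,\qquad\text{where}\quad G(v)=g(v)+\tfrac12\langle(S+R)v,v\rangle-\tfrac r2\|v\|^2. \tag{7}$$

Fix $T>0$, let $x$ be the $T$-truncation of a trajectory, and put $\|x\|_C^2=\int e^{Ct}\|x(t)\|^2dt$. Integrals without limits are taken over $\mathbb R$. We shall prove that $\|x\|_C\le K\|x_0\|$.

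*Step 1: a fractional derivative.* Let $\mathcal V$ consist of the scalar or $\mathcal H$-valued functions that are Lipschitz continuous on each component of $\mathbb R\setminus\{0,T\}$ and are $O(e^{-|t|})$ together with their derivatives. Put $c=1-C$ and, for $v\in\mathcal V$,

$$Dv(t)=c^\alpha v(t)+\int_0^\infty\big(v(t)-v(t+s)\big)k(s)\,ds,\qquad k(s)=\frac{\alpha\,e^{-cs}}{\Gamma(1-\alpha)\,s^{1+\alpha}}.$$

The usual integral formula for fractional powers gives

$$c^\alpha+\int_0^\infty(1-e^{-zs})k(s)\,ds=(c+z)^\alpha\qquad(\operatorname{Re}z\ge0).$$

In this proof, $\hat v$ is the unitary Fourier transform of $e^{Ct/2}v(t)$, and $\zeta=1-C/2+i\omega$. Taking $z=C$ and $z=C/2-i\omega$, we obtain for $u,v\in\mathcal V$

$$\int e^{Ct}Dv\,dt=\int e^{Ct}v\,dt,\qquad \int e^{Ct}\langle u,Dv\rangle\,dt=\int\operatorname{Re}\big[\zeta^\alpha\langle\hat u,\hat v\rangle\big]\,d\omega. \tag{8}$$

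Fubini's theorem applies in the time variable because $\int e^{at}\|v(t)-v(t+s)\|\,dt=O(\min\{s,1\})$ for $0\le a<1$. It applies in the frequency variable because $\hat u,\hat v=O((1+|\omega|)^{-1})$, while $\int_0^\infty|1-e^{-zs}|k(s)\,ds=O(|z|^\alpha)$ and $\alpha<1$.

*Step 2: testing the equation.* On $(0,T)$ put $y=x+\dot x$ and $\xi=-\dot x-Sy-Bx$. Extend both by zero, so that $\xi(t)\in\partial f(y(t))$ for all $t$. On the whole line define

$$Y=x+\dot x=y+2e^t\mathbf 1_{\{t<0\}}x_0,\qquad w=\dot x+\xi+SY+\nabla g(x)+Rx,$$

and let $I=\int e^{Ct}\langle w,DY\rangle\,dt$.

We have $w=0$ on $(0,T)$ and $DY=0$ on $(T,\infty)$. Thus only $t<0$ contributes to $I$, and there $\|w\|\le K\|x_0\|$. The part $2e^t\mathbf 1_{\{t<0\}}x_0$ of $Y$ contributes at most $K\|x_0\|^2$. Moreover,

$$\int_{-\infty}^0\|Dy\|\,dt\le\int_0^T\|y(s)\|\int_s^\infty k(\sigma)\,d\sigma\,ds\le K\int_0^T\|x(s)\|s^{-\alpha}e^{-cs}\,ds.$$

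We use Gronwall's inequality for $s\le1$ and the Cauchy–Schwarz inequality for $s\ge1$. This gives

$$I\le K\|x_0\|\big(\|x_0\|+\|x\|_C\big). \tag{9}$$

*Step 3: the term containing $f$.* Since $\xi$ is bounded, $f\circ y\in\mathcal V$. The subgradient inequality gives $\langle\xi,DY\rangle=\langle\xi,Dy\rangle\ge D(f\circ y)$ almost everywhere. Put

$$\tilde x(t)=\int_0^\infty e^{-s}y(t-s)\,ds=x(t)-e^{-|t|}x_0.$$

By (8) and Jensen's inequality,

$$\int e^{Ct}\langle\xi,DY\rangle\,dt\ge\int e^{Ct}f(y)\,dt\ge c\int e^{Ct}f(\tilde x)\,dt. \tag{10}$$

*Step 4: the term containing $g$.* The function $h=g\circ x$ and its derivative belong to $\mathcal V$. Fix $t\notin\{0,T\}$ and let

$$\delta(s)=h(t+s)-h(t)-\langle\nabla g(x(t)),x(t+s)-x(t)\rangle\ge0.$$

At the point $t$ we have

$$\langle\nabla g(x),DY\rangle-D(h+\dot h)=c^\alpha\big(\langle\nabla g(x),x\rangle-g(x)\big)+\int_0^\infty(\delta+\delta')k\,ds.$$

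The first term on the right is nonnegative. Since $\delta$ is bounded and $\delta(s)=O(s^2)$, integration by parts turns the integral into $\int_0^\infty\delta\,(k-k')\,ds$. This is nonnegative because $k$ is positive and decreasing. Hence, by (8),

$$\int e^{Ct}\langle\nabla g(x),DY\rangle\,dt\ge\int e^{Ct}(h+\dot h)\,dt=c\int e^{Ct}g(x)\,dt. \tag{11}$$

*Step 5: the linear terms.* We have $\hat Y=\zeta\hat x$. Therefore (8) and Lemma 3 yield

$$\begin{aligned}\int e^{Ct}\langle\dot x+SY+Rx,DY\rangle\,dt&=\int\operatorname{Re}\Big[\zeta^\alpha\bar\zeta\Big((\zeta-1)\|\hat x\|^2+\zeta\langle S\hat x,\hat x\rangle+\langle R\hat x,\hat x\rangle\Big)\Big]d\omega\\&\ge-\frac C2\|x\|_C^2+\frac c2\int e^{Ct}\langle(S+R)x,x\rangle\,dt.\end{aligned}$$

Adding (10) and (11), we arrive at

$$I\ge\frac{cr-C}2\|x\|_C^2+c\int e^{Ct}\big(f(\tilde x)+G(x)\big)\,dt. \tag{12}$$

The gradient of $G$ is Lipschitz continuous and vanishes at $0$. So (7) implies

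$$f(\tilde x)+G(x)\ge G(x)-G(\tilde x)\ge-Ke^{-|t|}\|x_0\|\big(\|x\|+e^{-|t|}\|x_0\|\big).$$

Also $cr-C>0$, since $C<r/(1+r)$. Combining (9) and (12) gives $\|x\|_C^2\le K\|x_0\|(\|x_0\|+\|x\|_C)$, and therefore $\|x\|_C\le K\|x_0\|$. Finally, by (6),

$$e^{CT}\|x(T)\|^2\le\|x_0\|^2+K\|x\|_C^2\le M\|x_0\|^2,$$

with $M$ independent of $T$ and $x_0$. ∎

**Remark 5.** (a) If $\theta_1,\theta_2\in[0,\pi/2)$ and $\theta_1+\theta_2\le\pi/2$, some $\alpha\in(0,1)$ satisfies $\theta_2\le\alpha\pi/2\le\pi/2-\theta_1$. Thus Theorem 4 covers all such angles, including the case of equality.

(b) Let $\lambda\equiv1$ and $\rho\beta\le1$. Then (3) forces $\eta<4\rho\beta^2$, and the exponent obtained in [9] is below $8\rho^2\beta^2$. For $\alpha\le1/2$, Theorem 4 allows every exponent below $\eta\rho/(1+\eta\rho)$, regardless of $\beta$. This is within a factor of two of the best possible, since $A=\rho\,\mathrm{Id}$, $B=0$ has exponent $2\eta\rho/(1+\eta\rho)$. The constant $M$ does depend on the Lipschitz constants.

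If one operator is linear, the other need not be decomposable as in Theorem 4. To prove this we replace the convexity inequalities by the next lemma. From now on $\hat v$ is the unweighted Fourier transform, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb R;\mathcal H)$.

**Lemma 6.** *Let $A$ be maximally monotone and $n$-cyclically monotone, with $n\ge3$ and $0\in A0$. If $u,v\in H^1(\mathbb R;\mathcal H)$ and $u(t)\in Av(t)$ for all $t$, then*

$$\int_0^\infty\omega\,\langle\hat u(\omega),\hat v(\omega)\rangle\,d\omega\in\Sigma_{\pi/n}.$$

**Proof.** For $\varepsilon>0$, the Yosida approximation $A_\varepsilon$ is Lipschitz continuous and maps $v_j+\varepsilon u_j$ to $u_j$ whenever $u_j\in Av_j$. It is $n$-cyclically monotone, because its cyclic sums exceed those of $A$ by $\frac\varepsilon2\sum_j\|u_j-u_{j+1}\|^2$.

Let $Z(t,s)$, $s\ge0$, be the harmonic extension of $v+\varepsilon u$, that is,

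$$\hat Z(\omega,s)=e^{-s|\omega|}\big(\hat v(\omega)+\varepsilon\hat u(\omega)\big).$$

Put $W=A_\varepsilon\circ Z$. Then $W(\cdot,0)=u$, and $W$ is locally Lipschitz continuous for $s>0$, hence differentiable almost everywhere. Let

$$p=\langle W_t,Z_t\rangle+\langle W_s,Z_s\rangle,\qquad q=\langle W_t,Z_s\rangle-\langle W_s,Z_t\rangle.$$

At a point of differentiability, apply cyclic monotonicity to the images under $Z$ of the vertices of a regular $n$-gon centered there, in both orientations. Dividing by the squared radius and letting the radius tend to zero gives

$$\big(1-\cos\tfrac{2\pi}n\big)\,p\pm\big(\sin\tfrac{2\pi}n\big)\,q\ge0.$$

This means that $p+iq\in\Sigma_{\pi/n}$.

The map $s\mapsto W(\cdot,s)$ is bounded and Lipschitz continuous with values in $L^2$. Hence $I(s)=\int_0^\infty\omega\langle\hat W,\hat Z\rangle\,d\omega$ is continuous on $[0,\infty)$, locally absolutely continuous on $(0,\infty)$, and tends to zero at infinity. Plancherel's theorem and $\hat Z_s=-|\omega|\hat Z$ give

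$$-2I'(s)=\int(p+iq)\,dt\in\Sigma_{\pi/n}$$

for almost every $s$. Thus $I(0)\in\Sigma_{\pi/n}$, and it remains to let $\varepsilon\to0$. ∎

**Theorem 7.** *Let $(A,B)$ satisfy (H). Suppose that one of the two operators is linear and $\theta$-sectorial, and that the other is $n$-cyclically monotone, with $n\ge3$ and $\theta+\pi/n\le\pi/2$. Then $(A,B)$ is unconditionally stable.*

**Proof.** We use Remark 2 and may assume $\theta=\pi/2-\pi/n$. Let $\eta$ range over an arbitrary compact interval $[\eta_0,\eta_1]$ whose left endpoint is positive and satisfies (3). All constants below are uniform on this interval.

*Step 1: an estimate on finite intervals.* We claim that every trajectory satisfies

$$\int_0^T\|x\|^2dt\le K\big(\|x(0)\|^2+\|x(T)\|^2\big)\qquad\forall T>0. \tag{13}$$

Let $x$ be the $T$-truncation, and put $E=\|x(0)\|+\|x(T)\|$. For $\omega\ge0$ let $\zeta=1+i\omega$ and $\mu=1+e^{i\theta}\omega$. Then

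$$\zeta\bar\mu=1+2\sin\big(\tfrac\pi{2n}\big)\,e^{i\pi/(2n)}\omega+e^{i\pi/n}\omega^2.$$

In particular,

$$\zeta\bar\mu\in\Sigma_{\pi/n},\qquad\operatorname{Im}(\zeta\bar\mu)\ge2\sin^2\big(\tfrac\pi{2n}\big)\,\omega. \tag{14}$$

For $u,v$ as in Lemma 6, that lemma and monotonicity give

$$\operatorname{Re}\int_0^\infty\mu\langle\hat u,\hat v\rangle\,d\omega\ge0,\qquad\operatorname{Re}\int_0^\infty\bar\mu\langle\hat u,\hat v\rangle\,d\omega\ge0. \tag{15}$$

Suppose first that $A$ is linear. Put $b=\eta Bx$ and $w=\dot x+\eta A(x+\dot x)+b$. Since $w$ vanishes on $(0,T)$, we have $\|w\|_2\le KE$. Moreover,

$$\bar\mu\langle\hat w,\hat x\rangle=i\omega\bar\mu\|\hat x\|^2+\eta\zeta\bar\mu\langle A\hat x,\hat x\rangle+\bar\mu\langle\hat b,\hat x\rangle.$$

Take real parts and integrate over $\omega>0$. The last two terms give nonnegative contributions by (14) and (15), and $\operatorname{Re}(i\omega\bar\mu)=\omega^2\sin\theta$. Hence $\|\dot x\|_2^2\le KE(\|x\|_2+\|\dot x\|_2)$. Together with (6) this proves (13).

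Suppose now that $B$ is linear. Define on the whole line

$$y=J_{\eta A}(x-\eta Bx),\qquad a=x-\eta Bx-y\in\eta Ay,\qquad w=y-x-\dot x.$$

Then $y,a\in H^1$, $\|y\|_2\le K\|x\|_2$ and $\|w\|_2\le KE$. With $z=\hat y/\zeta=\hat x+\hat w/\zeta$ we obtain

$$\mu\langle\hat a,\hat y\rangle+i\omega\mu\bar\zeta\|z\|^2+\eta\mu\bar\zeta\langle Bz,z\rangle=-\frac\mu\zeta\big\langle(\mathrm{Id}-\eta B)\hat w,\hat y\big\rangle.$$

Since $|\mu/\zeta|\le\sqrt2$, relations (14) and (15) imply $\int_0^\infty\omega^2\|z\|^2d\omega\le KE\|x\|_2$. Thus $\|\dot x\|_2^2\le KE(\|x\|_2+E)$, and (13) follows again from (6).

*Step 2: continuation in $\eta$.* Call $\eta$ *good* if all trajectories with this step size tend to $0$. By the result of [9] quoted at (3), $\eta_0$ is good.

For a good $\eta$, put $\Phi(t)=\int_t^\infty\|x(s)\|^2ds$. Then (13) gives $\Phi\le-K\Phi'$, and (6) gives $\|x\|^2\le K\Phi$. Therefore

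$$\|x(t)\|^2\le K^2e^{-t/K}\|x_0\|^2. \tag{16}$$

In particular, there is a single $\tau>0$ such that $\|x(\tau)\|\le\frac14\|x_0\|$ for all good $\eta\in[\eta_0,\eta_1]$ and all $x_0$.

Write $F_\eta v=J_{\eta A}(v-\eta Bv)$. The definition of the resolvent shows that

$$F_\eta v=J_{\eta'A}\Big(v-\eta'Bv+\big(1-\tfrac{\eta'}\eta\big)(F_\eta v-v)\Big).$$

Hence $\|F_\eta v-F_{\eta'}v\|\le K|\eta-\eta'|\,\|v\|$. By Gronwall's inequality, there is $\delta>0$ such that $\|x(\tau)\|\le\frac12\|x_0\|$ for all $x_0$ and every step size $\eta'\in[\eta_0,\eta_1]$ within distance $\delta$ of a good one. By iteration and (6), such an $\eta'$ is good. So the whole interval consists of good step sizes, and (16) completes the proof. ∎

Neither angle condition can be weakened.

**Theorem 8.** *Let $\theta_1,\theta_2\in[0,\pi/2)$ with $\theta_1+\theta_2>\pi/2$. There are strongly monotone linear operators $A,B$ on $\mathbb R^2$, respectively $\theta_1$- and $\theta_2$-sectorial, such that for $\lambda\equiv1$ and all large $\eta$ every nonzero trajectory of (2) is unbounded.*

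**Proof.** Let $A$ and $B$ be the multiplications on $\mathbb C$ by

$$a=e^{-i\theta_1},\qquad b=-\frac{2e^{i\theta_2}}{\cos(\theta_1+\theta_2)}.$$

The system becomes $\dot x=-\eta\frac{a+b}{1+\eta a}\,x$. We have $\operatorname{Re}[(a+b)(1+\eta\bar a)]=\operatorname{Re}(a+b)-\eta$, which is negative for large $\eta$. ∎

By Asplund's theorem, Theorems 7 and 8 give the criterion $1/m+1/n\le1/2$ announced in the introduction.

**Remark 9.** For an unconditionally stable pair and any $\eta>0$, the relaxed algorithm $x_{k+1}=x_k+h(F_\eta x_k-x_k)$ converges linearly for all sufficiently small $h>0$. Indeed, choose $\tau$ with $Me^{-C\tau}\le1/16$. After $\lceil\tau/h\rceil$ steps the error of the Euler scheme is at most $Kh\|x_0-x^*\|$, so for small $h$ the distance to $x^*$ is at least halved.

## 3 Periodic trajectories of first order dynamical systems

Theorems 4 and 7 suggest that any two $4$-cyclically monotone operators satisfying (H) form an unconditionally stable pair. We show that this is false, and that it remains false for every finite order.

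In this section all spaces are finite dimensional and carry a continuous $T$-periodic group $(U(t))_{t\in\mathbb R}$ of orthogonal operators. An *orbit* is a function $X(t)=U(t)X(0)$. Derivatives and linear combinations of orbits are orbits. For two orbits put

$$[V,X](s)=\langle V(t),X(t)-X(t+s)\rangle.$$

This is independent of $t$. It is a $T$-periodic trigonometric polynomial vanishing at $0$, and

$$[V,\dot X]=[V,X]'-[V,X]'(0). \tag{17}$$

We call a real $T$-periodic trigonometric polynomial $q$ *definite* if $q(0)=q'(0)=0<q''(0)$ and $q>0$ on $(0,T)$.

**Lemma 10.** *Let $V,X$ be orbits.*

*(i) If $[V,X]\ge0$, then $V(t)\in N_Q(X(t))$ for all $t$, where $Q$ is the compact set $\operatorname{conv}X(\mathbb R)$.*

*(ii) If $[V,X]$ is definite, there is a convex function $g$ with Lipschitz continuous gradient such that $\nabla g(X(t))=V(t)$ for all $t$.*

*(iii) Let the orbits depend polynomially on two real parameters $\varepsilon,\sigma$, and write $q_{\varepsilon,\sigma}=[V,X]$. Suppose that $q_{0,\sigma_0}$ is definite and that $\sigma\mapsto q_{0,\sigma}'(0)$ has nonzero derivative at $\sigma_0$. Then $q_{\varepsilon,\sigma}$ is definite for some pairs $(\varepsilon,\sigma)$ with $\varepsilon>0$ arbitrarily close to $(0,\sigma_0)$.*

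**Proof.** Statement (i) follows from the definition of the normal cone.

For (ii), choose $\nu>0$ so small that

$$[V,X-\nu V](s)=[V,X](s)-\tfrac\nu2\|V(0)-V(s)\|^2\ge0\qquad\forall s.$$

By (i), the projection of $X(t)$ onto $Q=\operatorname{conv}(X-\nu V)(\mathbb R)$ is $X(t)-\nu V(t)$. Take $g=\frac1{2\nu}\operatorname{dist}(\cdot,Q)^2$.

For (iii), the implicit function theorem provides $\sigma(\varepsilon)\to\sigma_0$ with $q_{\varepsilon,\sigma(\varepsilon)}'(0)=0$. These polynomials vanish at $0$ and converge in $C^2$ to $q_{0,\sigma_0}$. Hence they are definite for small $\varepsilon$. ∎

**Lemma 11.** *Let $\psi$ be a real $T$-periodic trigonometric polynomial such that $\psi(0)=0$ and, for some $\kappa>0$,*

$$\int_0^\tau\psi(s)\,ds\le-\kappa\tau^2\qquad\forall\tau\in[0,T]. \tag{18}$$

*Then $\psi+q_1+q_2'=0$ for some definite $q_1,q_2$.*

**Proof.** The function $F(\tau)=-\int_0^\tau\psi$ satisfies $F'(0)=0<F''(0)$ and $F(T+\tau)=F(T)+F(\tau)$. Thus there is $\tau_0\in(0,T/2)$ such that $F>F(T)>0$ on $[T-2\tau_0,T)$. For $j\in\mathbb N$ put

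$$q_1(s)=\nu_j\Big(1-\cos\frac{2\pi s}T\Big)\Big(2+\cos\frac{2\pi(s+\tau_0)}T\Big)^j,$$

where $\nu_j>0$ is determined by $\int_0^Tq_1=F(T)$. This polynomial is definite.

As $j\to\infty$, the product of $\nu_j$ and the last factor tends to zero uniformly on $[0,T-2\tau_0]$. Fix $j$ such that $q_1(s)\le\kappa s$ on this interval, and let $q_2(\tau)=F(\tau)-\int_0^\tau q_1$.

Since $\psi+q_1$ has mean zero, $q_2$ is a trigonometric polynomial, and $q_2(0)=q_2'(0)=0$. We have $q_2(\tau)\ge\kappa\tau^2/2$ on $[0,T-2\tau_0]$, and $q_2\ge F-F(T)>0$ on $[T-2\tau_0,T)$. So $q_2$ is definite. ∎

The next lemma is the core of the construction. It uses a planar operator whose second component creates a circulation of order one along a closed curve. The first component makes the operator $n$-cyclically monotone, while adding very little to the upper bound for $\psi$.

**Lemma 12.** *For every $n\ge3$ there exist positive integers $T,d$, a space $\mathcal H_1$ with a $T$-periodic group, an orbit $X_1$, and a Lipschitz continuous, $n$-cyclically monotone operator $B_1:\mathcal H_1\to\mathcal H_1$ commuting with the group, such that (18) holds for*

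$$\psi=[B_1X_1,\dot X_1]+\psi_2,\qquad\text{where}\quad\psi_2(s)=\frac1{100}\sum_{j=1}^d\frac{1-\cos2\pi js-\frac1n\sin2\pi js}{j^2}.$$

**Proof.** Choose integers $d$ and $T$ such that

$$\ln d\ge800n^3,\qquad L:=\ln T\ge2048n^2d.$$

We write $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$.

*Step 1: a planar operator.* Let $\bar p$ be the projection of $p\in\mathbb R$ onto $[1/T,1]$. Define the Lipschitz continuous operator

$$B_0(p,z)=\Big(-\frac{16n^2}{L^2\,\bar p},\ \frac z{16}+\frac{\ln\bar p}L\Big).$$

For a cycle $(p_j,z_j)_{j=1}^n$, put $\ell_j=\ln\bar p_j$, $\Delta=\max_j\ell_j-\min_j\ell_j$ and $Z=(\sum_j(z_j-z_{j+1})^2)^{1/2}$. Since $(p_j-\bar p_j)(1/\bar p_{j-1}-1/\bar p_j)\ge0$, summation by parts gives

$$\sum_j\frac{p_{j+1}-p_j}{\bar p_j}\ge\sum_j\big(e^{\ell_{j+1}-\ell_j}-1\big)\ge\frac12\sum_j(\ell_{j+1}-\ell_j)_+^2\ge\frac{\Delta^2}{2n}.$$

Here we used $e^a-1\ge a+\frac12a_+^2$ and $\sum_j(\ell_{j+1}-\ell_j)_+\ge\Delta$. Also, $|\sum_j\ell_j(z_j-z_{j+1})|\le\sqrt n\,\Delta Z$. The cyclic sum of $B_0$ is therefore at least

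$$\frac{8n\Delta^2}{L^2}+\frac{Z^2}{32}-\frac{\sqrt n\,\Delta Z}L\ge0.$$

So $B_0$ is $n$-cyclically monotone.

*Step 2: a closed curve.* On $[1-T,1]$ define

$$p(t)=\begin{cases}1/(1-t),&t\le0,\\ e^{-Lt},&t\ge0,\end{cases}\qquad\chi(t)=(1-|t|)_+.$$

Extend both to $T$-periodic Lipschitz continuous functions. Let $v=(p,-\chi)$, $u=B_0\circ v$ and

$$\psi_1(s)=\int_0^T\langle u(t),\dot v(t)-\dot v(t+s)\rangle\,dt=\int_0^T\langle\dot u(t),v(t+s)-v(t)\rangle\,dt.$$

Then $\psi_1=\frac{16n^2}{L^2}I_1+\frac1{16}I_2+\frac1LI_3-I_4$, where

$$I_1=\int_{1-T}^1\frac{\dot p(t)}{p(t)^2}\big(p(t+s)-p(t)\big)dt,\qquad I_2=\int_{1-T}^1\dot\chi(t)\big(\chi(t+s)-\chi(t)\big)dt,$$

$$I_3=\int_{1-T}^0\frac{\chi(t)-\chi(t+s)}{1-t}\,dt,\qquad I_4=\int_0^1\big(\chi(t)-\chi(t+s)\big)dt.$$

Let $s\in[0,T]$. Over one period $\chi$ has integral $1$ and variation $2$, so $I_2,I_3\le2(s\wedge1)$. We always have $I_4\ge-\frac12$. For $s\le T-2$,

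$$I_4=\tfrac12-\tfrac12(1-s)_+^2\ge\tfrac12(s\wedge1).$$

We bound $I_1$ in two ways. First, $\dot p/p$ has mean zero and $\dot p/p^2\le1$, so $I_1\le\int_0^Tp\le2L$. Second, on $(0,1)$ the integrand equals $L(1-p(t+s)/p(t))$, which is at most $L^2s$ because $(\ln p)'\ge-L$. On $(1-T,0)$ we have $\dot p/p^2=1$, so this interval contributes at most $s\int_0^T(\dot p)_+\le s$. Together these bounds give $I_1\le2L^2(s\wedge\frac1L)$. Hence

$$\psi_1(s)\le32n^2\big(s\wedge\tfrac1L\big)-\tfrac14(s\wedge1)\ \text{ on }[0,T-2],\qquad\psi_1(s)\le\tfrac{32n^2}L+\tfrac34\ \text{ on }[0,T]. \tag{19}$$

*Step 3: the trigonometric sum.* The periodic function $\sum_{j\ge1}j^{-2}(1-\cos2\pi js)$ equals $\pi^2s(1-s)$ on $[0,1]$. Furthermore,

$$-\sum_{j\le d}\frac{\sin2\pi js}{j^2}\le\sum_{j>1/(2s)}\frac1{j^2}\le4(s\wedge1)\qquad(s>0).$$

If $s\le\frac1{4d}$, then $\sin2\pi js\ge4js$ for all $j\le d$. By the choice of $d$, it follows that

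$$\psi_2(s)\le\tfrac18(s\wedge1)\ \text{ on }[0,T],\qquad\psi_2(s)\le\big(\tfrac18-32n^2\big)s\ \text{ on }\big[0,\tfrac1{4d}\big]. \tag{20}$$

Since $32n^2/L\le\frac1{64d}$, the estimates (19) and (20) give

$$\psi_1(s)+\psi_2(s)\le-\tfrac1{16}(s\wedge1)\ \text{ on }[0,T-2],\qquad\psi_1(s)+\psi_2(s)\le1\ \text{ on }[T-2,T].$$

As $T>35$, the function $\psi_1+\psi_2$ satisfies (18) for some $\kappa>0$.

*Step 4: passage to finite dimension.* The Fejér means $v_k$ of $v$ converge to $v$ uniformly and in $H^1(0,T)$. They take values in $[1/T,1]\times\mathbb R$, where $B_0$ agrees with a smooth map. Hence $B_0\circ v_k\to u$ in $H^1(0,T)$. Since

$$\psi_1'(s)=\int_0^T\langle\dot u(t),\dot v(t+s)\rangle\,dt,$$

replacing $v$ by $v_k$ changes $\psi_1'$ by at most $\kappa$ when $k$ is large. The value $\psi_1(0)=0$ is unchanged, so (18) persists with $\kappa/2$.

Fix such a $k$. Let $\mathcal H_1\subset L^2(0,T;\mathbb R^2)$ be the space of trigonometric polynomials of degree at most $k$, with the group of translations, and let $\Pi$ be the orthogonal projection onto it. Then $B_1w=\Pi(B_0\circ w)$ and $X_1(t)=v_k(\cdot+t)$ have all the required properties. ∎

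**Theorem 13.** *For every $n\ge3$ there exist a finite dimensional space $\mathcal H$, a pair $(A,B)$ satisfying (H), and a step size $\eta>0$ such that:*

*(i) $A$ and $B$ are both strongly monotone and $n$-cyclically monotone;*

*(ii) $A=N_Q+S$, where $Q$ is compact and convex and $S$ is linear and $\pi/n$-sectorial;*

*(iii) the system (2) with $\lambda\equiv1$ has a nonconstant periodic trajectory.*

**Proof.** Take the objects of Lemma 12, and choose definite $q_1,q_2$ with $\psi+q_1+q_2'=0$ by Lemma 11. We add two spaces, each with its diagonal group of rotations.

In $\mathcal H_2=\mathbb C^d$ let

$$X_2(t)=\Big(\frac{e^{2\pi ijt}}{20\pi i\,j^2}\Big)_{j=1}^d.$$

This orbit is $T$-periodic because $T$ is an integer, and $[(1+\frac in)\dot X_2,\dot X_2]=\psi_2$.

Let $l$ be the degree of $q_2$. Since $q_2(0)=0$, we can write $q_2(s)=\sum_{j=1}^l\operatorname{Re}\big[a_j(1-e^{-2\pi ijs/T})\big]$ with $a_j\in\mathbb C$. In $\mathcal H_3=\mathbb C^l$ let

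$$X_3(t)=\big(e^{2\pi ijt/T}\big)_{j=1}^l,\qquad V_3(t)=\big(a_je^{2\pi ijt/T}\big)_{j=1}^l.$$

Then $[V_3,X_3]=q_2$, and $[V_3,\dot X_3]=q_2'$ by (17). Lemma 10(ii) gives a convex $g$ with Lipschitz continuous gradient such that $\nabla g(X_3)=V_3$.

On $\mathcal H=\mathcal H_1\times\mathcal H_2\times\mathcal H_3$ define

$$\tilde B(v_1,v_2,v_3)=(B_1v_1,0,\nabla g(v_3)),\qquad S_\sigma(v_1,v_2,v_3)=(0,(1+i\sigma)v_2,0).$$

Consider the orbits

$$X=(X_1,X_2,X_3),\qquad Y=\dot X+\varepsilon X,\qquad V=-\tilde BX-S_\sigma Y-2\varepsilon Y.$$

For $\varepsilon=0$, the identity $\psi+q_2'=-q_1$ yields

$$[V,Y](s)=q_1(s)+\frac{\sigma-1/n}{100}\sum_{j=1}^d\frac{\sin2\pi js}{j^2}.$$

Lemma 10(iii) applies with $\sigma_0=1/n$. We may therefore fix $\varepsilon>0$ and $\sigma$ with $|\sigma|<\tan(\pi/n)$ such that $[V,Y]\ge0$. Put

$$Q=\varepsilon^{-1}\operatorname{conv}Y(\mathbb R),\qquad A=N_Q+\varepsilon S_\sigma+\varepsilon^2\,\mathrm{Id},\qquad B=\tilde B+\varepsilon\,\mathrm{Id},\qquad\eta=\varepsilon^{-2}.$$

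Then (H), (i) and (ii) hold.

Let $x(t)=X(t/\varepsilon)$ and $y=x+\dot x$. Evaluating all orbits at $t/\varepsilon$, we have $y=Y/\varepsilon$, and $V\in N_Q(y)$ by Lemma 10(i). Consequently,

$$\frac{x-y}\eta-Bx=-\tilde BX-\varepsilon Y=V+\varepsilon S_\sigma y+\varepsilon^2y\in Ay.$$

This says that $x+\dot x=J_{\eta A}(x-\eta Bx)$, which proves (iii). ∎

**Remark 14.** (a) For $n\ge4$, the pair above would be unconditionally stable if $N_Q$ were removed, by Theorem 7. It would also be so if $B$ were a convex gradient plus a $\pi/n$-sectorial linear operator, by Theorem 4. Our parameters are extremely large, and we do not determine the least dimension or step size of a counterexample.

(b) In Theorem 13 neither operator can be a subdifferential. This follows from variants of the classical energies in [1, 7, 12]. Normalize as in Remark 2(a), with potentials vanishing at $0$, and put $y=x+\dot x$, $b=\eta Bx$ and $a=-\dot x-b\in\eta Ay$. If $B=\nabla g$, then

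$$\frac d{dt}\Big(\tfrac12\|x\|^2+\eta g(x)\Big)=-\|\dot x\|^2-\langle a,y\rangle-\langle b,x\rangle.$$

If $A=\partial f$, let $\phi$ be the conjugate of $\eta f+\frac12\|\cdot\|^2$, so that $\nabla\phi=J_{\eta A}$. Then, almost everywhere,

$$\frac d{dt}\big(\langle b,x\rangle+\phi(x-b)\big)=-\langle\dot b,\dot x\rangle-\langle a,y\rangle-\langle b,x\rangle.$$

When $B$ is strongly monotone, each energy is comparable to $\|x\|^2$ and therefore decays exponentially.

## 4 Periodic trajectories of second order dynamical systems

For the second order system, unconditional stability fails even when both angles are zero.

**Theorem 15.** *For all constants $\gamma,\lambda>0$ there exist a compact convex set $Q\subset\mathbb R^4$, a strongly convex function $g:\mathbb R^4\to\mathbb R$ with Lipschitz continuous gradient, and a step size $\eta>0$ such that (4) has a nonconstant periodic trajectory.*

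**Proof.** In $\mathbb C^2$ consider the $2\pi$-periodic orbits

$$X(t)=(e^{it},e^{2it}),\qquad W(t)=\Big((1-i\sigma)e^{it},\ \tfrac{i\sigma}2e^{2it}\Big).$$

Then $[W,X](s)=(1-\cos s)(1+\sigma\sin s)$, which is definite for $|\sigma|<1$. Put

$$Y=\ddot X+\gamma\varepsilon\dot X+\lambda\varepsilon^2X,\qquad V=-W-\varepsilon X-\varepsilon(\ddot X+\gamma\varepsilon\dot X).$$

For $\varepsilon=0$ we have

$$[V,Y](s)=1-\cos s+\sigma\sin s-2\sigma\sin2s.$$

This polynomial is definite for $\sigma=0$, and its derivative at $s=0$ is $-3\sigma$. By Lemma 10(iii), we may fix $\varepsilon>0$ and $|\sigma|<1$ such that $[V,Y]\ge0$.

Lemma 10(ii) gives a convex $g_0$ with Lipschitz continuous gradient such that $\nabla g_0(X)=W$. Define

$$g=g_0+\frac\varepsilon2\|\cdot\|^2,\qquad Q=\frac1{\lambda\varepsilon^2}\operatorname{conv}Y(\mathbb R),\qquad\eta=\frac1{\lambda\varepsilon^3}.$$

Let $x(t)=X(t/\varepsilon)$ and $y=x+(\ddot x+\gamma\dot x)/\lambda$. Evaluating the orbits at $t/\varepsilon$, we have $y=Y/(\lambda\varepsilon^2)$ and, by Lemma 10(i),

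$$\frac{x-y}\eta-\nabla g(x)=V\in N_Q(y).$$

Thus $y=P_Q(x-\eta\nabla g(x))$, which is (4). ∎
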